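# Continual AI Model Evaluation at Four Times the Hindsight Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models join a leaderboard one at a time, and each needs a reliable score when it arrives. Their scores are correlated, so a rating bought for one model can also serve later ones, but it has to be bought before those models exist. We show that this ignorance of the future costs only a constant factor. Given a weak rater of price $c_g$, a strong rater of price $c_h$, and the second moments of the models seen so far, our annotation policy rates each model only on arrival and reports an unbiased score with a prescribed variance. For every correlation structure, arrival order and number of models, its total cost is at most $4(1+c_g/c_h)$ times the budget that any unbiased adaptive procedure needs, in the worst case for those second moments, with all the models in hand. No factor below 3 is possible. We also remove the need to know the second moments. For $M$ models with bounded scores and effective dimension $d$, the minimax cost of accuracy $\varepsilon$ from a cold start is of order $d/\varepsilon^2+M\sqrt d/\varepsilon$, up to a factor $\log^2(1/\varepsilon)$ in the first term.

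## 1 Introduction

Evaluation is a recurring expense, since every new checkpoint or leaderboard submission has to be scored. Angelopoulos, Eisenstein, Berant, Agarwal and Fisch [1] determined how to divide the budget of a single evaluation between a cheap *weak rater* and an expensive *strong rater*. They point out that models are in practice added to a benchmark incrementally, and that a cold start makes their policies hard to estimate.

A sequence of evaluations is a different design problem from a single one. The ratings of earlier models predict the ratings of a new model, so each purchase also determines what will be available later. The best purchases therefore depend on models that have not yet been trained. Informally, we want to solve

$$
\begin{aligned}
\text{minimize}\quad&\text{the total cost of all ratings,}\\
\text{subject to}\quad&\text{each model receiving an unbiased, accurate score on arrival.}
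\end{aligned}
$$

We solve this problem up to a small constant, measured against a procedure that sees all the models at once. The main idea is to apply inverse probability weighting recursively, predicting each rating from the earlier *debiased* ratings of the same prompt. With the right probabilities, the sampling error is exactly white noise. If each prompt draws its noise level from a Cauchy distribution, then cost and error are both given by a matrix square root, which can be controlled online.

**Related work.** Prediction-powered inference [2] and active statistical inference [3] supply the single-model estimator, and [1] optimizes its cost. Multi-predictor versions [4, 5] and multilevel best linear unbiased estimators [6] optimize a design for a collection of sources known in advance. The closest work on sequences of models is CollabEval [7] and factorized active querying [8]. Both use historical scores to evaluate new models with valid confidence intervals, and both take the history as given. Here its cost is part of the objective. Rotating panel surveys [9] treat a related problem under specific time-series models, and online matrix factorization has been studied for private query release [10]. We know of no earlier competitive guarantee for evaluation under arbitrary correlations.

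Several of our ingredients come from elsewhere. Our sampling probabilities are online ridge leverage scores [11], and predicting from past reconstructions is the idea behind predictive coding [12]. An offline equivalence between subsampling and added noise is known for determinantal sampling [13]. The trace inequality (8) is a form of the full-matrix AdaGrad lemma [14], and our lower bound is a trace Cramér–Rao argument in the style of [15]. Section 4 uses multilevel Monte Carlo [16] and online matrix prediction [17] with a log-determinant regularizer [18].

**Contributions.** Our main result is an explicit policy with competitive ratio $4(1+c_g/c_h)$ (Theorem 3). Without a weak rater the ratio is 4, and we show that no procedure has a ratio below 3 (Theorem 6). A burn-in recovers the factor 4 without known second moments, up to an additive cost of lower order in $1/\varepsilon$ (Proposition 7). A second procedure attains the optimal additive cost, of order $\sqrt d/\varepsilon$ per model (Theorem 8). All proofs are in Appendix A.

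## 2 Incremental annotation policies

### 2.1 Basic notation

Prompts are drawn i.i.d. at no cost, and each comes with metadata $X\sim P_X$, such as its topic. The response of model $t\in\{1,\dots,M\}$ has a weak rating $G_t$, priced at $c_g>0$, and a strong rating $H_t$, priced at $c_h\ge c_g$. As in [1], a response is sent to the strong rater only after the weak rater has scored it. We also allow there to be no weak rater, in which case $G\equiv0$, $c_g=0$, and all terms involving $G$ are dropped. The models do not depend on the sampled prompts.

The targets are $\theta_t=\mathbb E[H_t]$, with tolerances $\varepsilon_t>0$. Write $R=H-G\in\mathbb R^M$ and

$$
V(x)=\mathbb E[GG^\top\mid X=x],\qquad U(x)=\mathbb E[RR^\top\mid X=x].
$$

The matrix $U(x)$ generalizes the uncertainty $u(x)$ of [1]. Except in Theorem 8, we assume that the eigenvalues of these matrices lie in a compact subset of $(0,\infty)$. None of our bounds depends on that subset. We write $V_t(x)$ and $U_t(x)$ for the leading $t\times t$ blocks.

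A *procedure* buys a bounded number of ratings, choosing each from everything it has seen, and outputs $\hat\theta_1,\dots,\hat\theta_M$. It may randomize and return to earlier prompts. It is *unbiased* if $\mathbb E\hat\theta_t=\theta_t$ under every law with finite second moments. It is *incremental* if it reports $\hat\theta_t$ before rating any model after $t$. A *hindsight* procedure has no such restriction.

In this section the policy knows $P_X$, and it learns $V_t$, $U_t$ and $\varepsilon_t$ when model $t$ arrives. It knows nothing about later models, including how many there are.

### 2.2 The cost of annotation in hindsight

For positive weights $y_1,\dots,y_t$, let $Y=\operatorname{diag}(y_1,\dots,y_t)$ and define

$$
\Gamma_t(y)=\mathbb E\Big[\sqrt{c_g}\,\big(Y^{1/2}V_t(X)Y^{1/2}\big)^{1/2}+\sqrt{c_h}\,\big(Y^{1/2}U_t(X)Y^{1/2}\big)^{1/2}\Big].
$$

Our benchmark is

$$
B^*=\sup_{y\in(0,\infty)^M}\frac{(\operatorname{tr}\Gamma_M(y))^2}{\sum_t y_t\varepsilon_t^2}.\tag{1}
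$$

**Proposition 1.** *Let $P_0$ be the law under which, given $X$, the vectors $G$ and $R$ are independent centered Gaussians with covariances $V(X)$ and $U(X)$. Every unbiased hindsight procedure with $\operatorname{Var}_{P_0}(\hat\theta_t)\le\varepsilon_t^2$ for all $t$ has expected cost at least $B^*$ under $P_0$.*

Thus no unbiased procedure can guarantee the tolerances from these second moments with a budget below $B^*$. For one model, $B^*=(\sqrt{c_g}\,\mathbb E\sqrt V+\sqrt{c_h}\,\mathbb E\sqrt U)^2/\varepsilon_1^2$, which has the form of the unclipped optimum in [1].

### 2.3 Annotating one prompt

The building block is a sampler for a vector $Z\in\mathbb R^M$ whose coordinates arrive in order and are costly to read. Its inputs are a number $T>0$ and a positive definite matrix $K$. At step $t$ it uses only the leading block $K_t$. Let $k_t$ be the last column of $K_t$ with its final entry $K_{tt}$ removed.

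**Sampler.** Draw one standard Cauchy variable $\zeta$ and set $\lambda=T^2\zeta^2$. Then, for $t=1,2,\dots$:

1. Predict $Z_t$ from the earlier debiased values, setting
$$m_t=k_t^\top(K_{t-1}+\lambda I)^{-1}\tilde Z_{1:t-1},\qquad r_t=K_{tt}-k_t^\top(K_{t-1}+\lambda I)^{-1}k_t,$$
with $m_1=0$ and $r_1=K_{11}$.

2. Draw $\xi_t\sim\operatorname{Bern}(p_t)$, where $p_t=r_t/(r_t+\lambda)$. Read $Z_t$ only if $\xi_t=1$, and set
$$\tilde Z_t=m_t+(Z_t-m_t)\,\xi_t/p_t.$$

3. Output $\hat Z_t$, the last coordinate of
$$(K_t+TK_t^{1/2})(K_t+\lambda I)^{-1}\tilde Z_{1:t}.$$

**Proposition 2.** *For every $Z$,*

$$
\mathbb E[\hat Z_t\mid Z]=Z_t,\qquad \mathbb P(\xi_t=1)\le (K_t^{1/2})_{tt}/T,
$$

*and $\mathbb E[(\hat Z_t-Z_t)^2\mid Z]$ is a positive semidefinite quadratic form in $Z$. If $\mathbb E[ZZ^\top]=K$, then*

$$
\mathbb E(\hat Z_t-Z_t)^2=T\,(K_t^{1/2})_{tt}.
$$

For $M=1$, the sampler is ordinary inverse probability weighting with probability $\sqrt K/(\sqrt K+T)$. This is a smooth version of the clipped square-root rule of [1].

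### 2.4 Annotating a leaderboard

Draw a pool of $T$ prompts. When model $t$ arrives, choose $y_t>0$ to solve

$$
\Gamma_t(y)_{tt}=y_t\varepsilon_t^2,\tag{2}
$$

leaving the earlier weights unchanged. On each prompt $i$, advance two independent samplers by one step:

- One acts on $Z^G=Y^{1/2}G/\sqrt{c_g}$, with $K=Y^{1/2}V(X_i)Y^{1/2}/c_g$.
- The other acts on $Z^R=Y^{1/2}R/\sqrt{c_h}$, with $K=Y^{1/2}U(X_i)Y^{1/2}/c_h$.

Report

$$
\hat\theta_t=\frac1{T\sqrt{y_t}}\sum_{i=1}^T\Big(\sqrt{c_g}\,\hat Z^G_{it}+\sqrt{c_h}\,\hat Z^R_{it}\Big).
$$

**Theorem 3.** *Equation (2) always has a solution. The policy is incremental, rates each model only on arrival, and is unbiased even if $U$ and $V$ are misspecified. If they are correct, then for every $M$ and $T$,*

$$
\operatorname{Var}(\hat\theta_t)=\varepsilon_t^2+\frac{\operatorname{Var}(H_t)}T\quad\text{for all }t\le M,
\qquad
\mathbb E[\mathsf{Cost}]\le4\Big(1+\frac{c_g}{c_h}\Big)B^*.
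$$

The cost bound does not involve $T$, so the second variance term can be made as small as desired. If $T\ge\operatorname{Var}(H_t)/(\delta\varepsilon_t^2)$ for all $t$, then using $(1-\delta)\varepsilon_t^2$ in (2) meets the original tolerances and multiplies the bound by $1/(1-\delta)$. Since the policy does not use $M$, the guarantee holds after every arrival.

**Remark 4.** Two features of the formulation cannot simply be dropped. First, prices are the same for all models. Otherwise a nearly free copy of the first model could arrive second, making hindsight arbitrarily cheaper. Second, the benchmark is the worst case for the given second moments. Otherwise the last model's real-valued score could encode all earlier scores, which again only hindsight could exploit.

> **Takeaways: Incremental annotation policies.** A leaderboard can be maintained without planning for future models or re-rating old ones. Each arrival requires solving one scalar equation. When the weak rater is cheap, the total cost is at most about four times the best possible cost in hindsight.

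## 3 Comparing incremental and hindsight annotation

For the rest of the paper there is no weak rater and no metadata, $c_h=1$, and all tolerances equal $\varepsilon$. Cost is then the number of ratings, and $U=\mathbb E[HH^\top]$.

### 3.1 The effective number of models

Define

$$
d(P)=\inf\big\{\mathbb E\|u\|^2:\ H_t=\langle u,v_t\rangle\text{ and }\|v_t\|\le1\text{ for all }t\big\}.
$$

Here $u$ is a random vector representing the prompt, and the $v_t$ are fixed vectors representing the models.

**Proposition 5.** *$B^*=d(P)/\varepsilon^2$.*

The whole leaderboard therefore costs at most about as much as $4d(P)$ separate evaluations of a unit-variance score. For example, suppose each $H_t$ is the sum of a component of second moment at most 1, lying in a shared $r$-dimensional space, and a remainder of second moment at most $\nu$. Since $\operatorname{tr}\Gamma_M$ is the nuclear norm of the map $z\mapsto\sum_t z_t\sqrt{y_t}H_t$ into $L^2$, the triangle inequality gives $d(P)\le(\sqrt r+\sqrt{M\nu})^2$.

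### 3.2 Training checkpoints

A simple model of a training run is $H_t=w_1+\dots+w_t$, with independent standard Gaussian increments on each prompt. It shows that the constant in Theorem 3 is close to the best possible.

**Theorem 6.** *Fix $\varepsilon$ and let $b_M=M\log^2M/(\pi^2\varepsilon^2)$. Under this law, as $M\to\infty$:*

*(a) An unbiased hindsight procedure meets the tolerances with expected cost at most $(1+o(1))b_M$.*

*(b) Every unbiased incremental procedure that meets the tolerances has expected cost at least $(3-o(1))b_M$. This holds even if it knows $U$ and $M$ in advance and may re-rate earlier models.*

Evaluating the last checkpoint alone costs $M/\varepsilon^2$. In these units, separate evaluation of all checkpoints costs order $M$. Using every $k$-th checkpoint as a control variate for its successors costs order $M/k+k$, which is at best of order $\sqrt M$. Our policy costs order $\log^2M$.

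> **Takeaways: The price of incremental evaluation.** Total cost is governed by the effective number of models. The optimal competitive ratio lies between 3 and 4.

## 4 Estimating policies from a cold start

We now assume that $H\in[0,1]^M$ and that $M$ is given, but that the second moments are unknown. Every rating used for learning is charged to the budget.

### 4.1 Policy burn-in

Reserve $n_b$ prompts, and rate every arriving model on all of them. Let $\hat U$ be their empirical second-moment matrix plus $\rho I$. Its leading block is available at each arrival, so we can run the policy of Section 2.4 with $\hat U$ on a separate pool.

**Proposition 7.** *For $\varepsilon,\delta\in(0,1/2)$, there are choices of $n_b$, $\rho$, $T$ and the working tolerance, depending only on $M,\varepsilon,\delta$, for which this procedure is unbiased, has $\operatorname{Var}(\hat\theta_t)\le\varepsilon^2$ for all $t$, and has expected cost at most*

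$$
(4+C\delta)B^*+\frac{CM^{3/2}}{\delta^2\varepsilon}\log\frac M{\delta\varepsilon}.
$$

Here and below, $c$ and $C$ are positive universal constants. Since $B^*$ grows as $\varepsilon^{-2}$, the factor 4 is recovered as $\varepsilon\to0$.

### 4.2 Learned weak raters

For long sequences, the $M^{3/2}$ term is too large. A better approach is to keep nested pools of prompts, with $n_b$ in the smallest, and to train a weak rater online on each larger pool. Each weak rater is debiased on the next smaller pool.

**Theorem 8.** *Let $0<\varepsilon\le1/3$.*

*(a) For every integer $n_b\ge1$, there is an incremental procedure that, under every law $P$ on $[0,1]^M$, satisfies $\mathbb E\hat\theta_t=\theta_t$ and $\operatorname{Var}(\hat\theta_t)\le\varepsilon^2$ for all $t$. For any $d\ge\max(1,d(P))$, its expected cost is at most*

$$
C\left[\frac{d\log^2(1/\varepsilon)}{\varepsilon^2}+M\Big(n_b+\frac d{n_b\varepsilon^2}\Big)\right].
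$$

*With $n_b=\lceil\sqrt d/\varepsilon\rceil$, the second term is $O(M\sqrt d/\varepsilon)$.*

*(b) Let $1\le d\le\min(M,1/(9\varepsilon^2))$. Any procedure with mean squared error at most $\varepsilon^2$ for every model, under every law on $[0,1]^M$ with $d(P)\le d$, has worst-case expected cost at least*

$$
c\left[\frac d{\varepsilon^2}+\frac{M\sqrt d}\varepsilon\right].
$$

*This includes biased hindsight procedures that can select prompts by name from a finite benchmark.*

A poor choice of $n_b$ affects only the cost, never the accuracy. The two bounds agree up to a constant once $M\ge\sqrt d\log^2(1/\varepsilon)/\varepsilon$.

> **Takeaways: Cold starts.** The $1/\varepsilon^2$ cost of evaluation is paid per effective dimension. Beyond that, each additional model costs order $\sqrt d/\varepsilon$ on average, and this cannot be improved.

## 5 Conclusion

Scoring models as they arrive costs only a constant factor more than scoring them together, whatever their correlations. Most of this saving remains when the correlations have to be learned. Two quantitative questions remain open: the exact competitive ratio in $[3,4]$, and whether the logarithmic factor in Theorem 8 is needed. Our results are theoretical, and they do not cover models that have been tuned on the evaluation pool.

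## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix $y$. For $\beta\in\mathbb R^M$, let $w\sim\mathcal N(\sqrt{c_g}\beta,I)$, $w'\sim\mathcal N(\sqrt{c_h}\beta,I)$ and $X$ be independent, and set

$$
G=Y^{-1/2}\big(Y^{1/2}V(X)Y^{1/2}\big)^{1/2}w,\qquad
R=Y^{-1/2}\big(Y^{1/2}U(X)Y^{1/2}\big)^{1/2}w'.
$$

At $\beta=0$ this law is $P_0$. In general, $Y^{1/2}\theta=\Gamma_M(y)\beta$.

We may discard repeated ratings. A weak rating reveals a linear functional of its prompt's $w$. A strong rating, given the weak one, reveals a linear functional of $w'$. Orthonormalize each functional against those already observed for the same vector. The $n$-th rating is then equivalent to an observation $o_n$ whose law given the past is $\mathcal N(\sqrt{c_n}\langle q_n,\beta\rangle,1)$. Its price $c_n$ and the unit vector $q_n$ are determined by the past.

The likelihood ratio against $\beta=0$ is

$$
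\exp\Big(\langle\beta,S\rangle-\tfrac12\sum_nc_n\langle q_n,\beta\rangle^2\Big),\qquad S=\sum_n\sqrt{c_n}\,o_nq_n.
$$

The number of ratings is bounded, so this ratio is differentiable in $L^2(P_0)$ at $\beta=0$, with derivative $S$. Unbiasedness and the orthogonality of martingale increments give, for any fixed $f$,

$$
\mathbb E_0[\hat\theta S^\top]=\frac{\partial\theta}{\partial\beta},\qquad
\mathbb E_0\langle f,S\rangle^2=\mathbb E_0\sum_nc_n\langle q_n,f\rangle^2.\tag{3}
$$

In particular, $\mathbb E_0\|S\|^2=\mathbb E_0[\mathsf{Cost}]$. By Cauchy–Schwarz,

$$
(\operatorname{tr}\Gamma_M(y))^2=\big(\mathbb E_0\langle Y^{1/2}\hat\theta,S\rangle\big)^2\le\Big(\sum_ty_t\varepsilon_t^2\Big)\mathbb E_0[\mathsf{Cost}].
$$

Since $P_0$ does not depend on $y$, we may take the supremum over $y$. ∎

### A.2 Proof of Proposition 2

**Fixed noise level.** Since $K\succ0$, we have $r_t>0$. The Schur complement of $K_{t-1}+\lambda I$ in $K_t+\lambda I$ is $r_t+\lambda$. Hence

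$$
p_t=\big(K_t(K_t+\lambda I)^{-1}\big)_{tt},\qquad
\prod_{t\le M}(1+r_t/\lambda)=\det(I+K/\lambda).\tag{4}
$$

Let $\nu_t=\tilde Z_t-Z_t=(Z_t-m_t)(\xi_t/p_t-1)$. This has mean zero given $Z$, $\lambda$ and the earlier coins. Thus $\mathbb E[\tilde Z\mid Z,\lambda]=Z$, and given $\lambda$, the variable $\nu_t$ is uncorrelated with $Z$ and with $\nu_1,\dots,\nu_{t-1}$.

Suppose $\mathbb E[ZZ^\top]=K$. We claim that

$$
\mathbb E[\tilde Z_{1:t}\tilde Z_{1:t}^\top\mid\lambda]=K_t+\lambda I.\tag{5}
$$

Assume this for $t-1$. Since $\mathbb E[\tilde Z_{1:t-1}Z_t\mid\lambda]=k_t$, expanding the square gives $\mathbb E[(Z_t-m_t)^2\mid\lambda]=r_t$. Therefore $\mathbb E[\nu_t^2\mid\lambda]=r_t(1/p_t-1)=\lambda$, which proves (5) by induction.

**Averaging over the noise level.** For $\kappa>0$,

$$
\mathbb E\frac1{\kappa+\lambda}=\frac1\pi\int_{-\infty}^\infty\frac{dz}{(1+z^2)(\kappa+T^2z^2)}=\frac1{\kappa+T\sqrt\kappa}.
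$$

Writing $D_t=K_t+TK_t^{1/2}$, we obtain

$$
\mathbb E(K_t+\lambda I)^{-1}=D_t^{-1}.\tag{6}
$$

Given $\lambda$ and the coins, $\hat Z_t$ is linear in $Z$, and their law does not depend on $Z$. So $\mathbb E[\hat Z_t^2\mid Z,\lambda]=Z^\top Q(\lambda)Z$ for some $Q(\lambda)\succeq0$. By (5),

$$
\operatorname{tr}(Q(\lambda)K)=\big(D_t(K_t+\lambda I)^{-1}D_t\big)_{tt}.
$$

The right side is at most $(D_tK_t^{-1}D_t)_{tt}$, so $Q(\lambda)$ is bounded and all the expectations below exist.

For every $Z$, equation (6) now gives $\mathbb E[\hat Z_t\mid Z]=Z_t$, and the conditional variance is a quadratic form in $Z$. When $\mathbb E[ZZ^\top]=K$, it also gives $\mathbb E\hat Z_t^2=(D_t)_{tt}$. Subtracting $\mathbb EZ_t^2=K_{tt}$ yields the error formula. Finally, by (4) and (6),

$$
\mathbb P(\xi_t=1)=(K_tD_t^{-1})_{tt}\le(K_t^{1/2})_{tt}/T.\qquad∎
$$

### A.3 Proof of Theorem 3

**Existence of the weights.** If $a^2I\preceq A\preceq b^2I$ with $0<a\le b$, then operator monotonicity of the square root gives

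$$
a\sqrt{y_t}\le\big((Y^{1/2}AY^{1/2})^{1/2}\big)_{tt}\le b\sqrt{y_t}.\tag{7}
$$

Thus the continuous function $y_t\mapsto\Gamma_t(y)_{tt}/y_t$ tends to $\infty$ at $0$ and to $0$ at $\infty$. So (2) has a solution.

**Error.** Condition on the pool and all its ratings. By Proposition 2, $\hat\theta_t$ has conditional mean $T^{-1}\sum_iH_{it}$, which proves unbiasedness. The samplers are conditionally independent, so the expected conditional variance is

$$
\frac1{T^2y_t}\cdot T\cdot T\,\Gamma_t(y)_{tt}=\varepsilon_t^2.
$$

The conditional mean has variance $\operatorname{Var}(H_t)/T$. Adding the two terms gives the stated variance.

**Cost.** We first show that every $K\succ0$ satisfies

$$
\sum_{t=1}^M(K_t^{1/2})_{tt}\le2\operatorname{tr}K^{1/2}.\tag{8}
$$

We use the integrals

$$
\frac2\pi\int_0^\infty\frac{\kappa\,ds}{\kappa+s^2}=\sqrt\kappa,\qquad
\frac2\pi\int_0^\infty\log\Big(1+\frac\kappa{s^2}\Big)ds=2\sqrt\kappa.
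$$

Apply (4) with $\lambda=s^2$, together with $p_t\le\log(1+r_t/\lambda)$. This gives

$$
\sum_t(K_t^{1/2})_{tt}=\frac2\pi\int_0^\infty\sum_tp_t\,ds
\le\frac2\pi\int_0^\infty\log\det(I+K/s^2)\,ds=2\operatorname{tr}K^{1/2}.
$$

Reading $G_t$ costs $c_g$, and reading $R_t$ costs at most $c_g+c_h$. By Proposition 2, the expected cost of model $t$ is at most $(1+c_g/c_h)\Gamma_t(y)_{tt}$.

Let $N=\sum_t\Gamma_t(y)_{tt}$. Earlier weights never change, so the matrices used at stage $t$ are the leading blocks of those used at stage $M$. Applying (8) for each $x$ and each rater gives $N\le2\operatorname{tr}\Gamma_M(y)$. By (2), we also have $N=\sum_ty_t\varepsilon_t^2$. Therefore

$$
N=\frac{N^2}{\sum_ty_t\varepsilon_t^2}\le\frac{4(\operatorname{tr}\Gamma_M(y))^2}{\sum_ty_t\varepsilon_t^2}\le4B^*.\qquad∎
$$

### A.4 Proof of Proposition 5

Let $K=Y^{1/2}UY^{1/2}$ and $F(y)=\operatorname{tr}K^{1/2}$. The coordinates of $z=K^{-1/2}Y^{1/2}H$ are orthonormal in $L^2$. For any admissible representation $H_t=\langle u,v_t\rangle$, Cauchy–Schwarz and Bessel's inequality give

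$$
F(y)=\sum_t\sqrt{y_t}\,\langle v_t,\mathbb E[uz_t]\rangle\le\Big(\sum_ty_t\Big)^{1/2}\big(\mathbb E\|u\|^2\big)^{1/2}.
$$

Hence $\varepsilon^2B^*\le d(P)$.

Conversely, the derivative of $2F(y)-\sum_ty_t$ in $y_t$ is $(K^{1/2})_{tt}/y_t-1$. By (7), a maximizer over a sufficiently large compact box in $(0,\infty)^M$ is interior. At that point $(K^{1/2})_{tt}=y_t$ for all $t$, so $F(y)=\sum_ty_t$. Take $u=K^{-1/4}Y^{1/2}H$ and $v_t=K^{1/4}e_t/\sqrt{y_t}$. Then $\langle u,v_t\rangle=H_t$, $\|v_t\|=1$, and

$$
\mathbb E\|u\|^2=F(y)=\frac{F(y)^2}{\sum_ty_t}\le\varepsilon^2B^*.\qquad∎
$$

### A.5 Proof of Theorem 6

Write $H_t=\langle a_t,w\rangle$, where $a_t$ is the indicator of $\{1,\dots,t\}$.

**Part (a).** For each $\ell\le M$, use $n$ prompts. On each, rate checkpoint $M$ and all checkpoints in a uniformly random residue class modulo $\ell$. The expected cost is at most

$$
n\sum_{\ell\le M}(M/\ell+1)=nM(\log M+O(1)).
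$$

The rated checkpoints split $\{1,\dots,M\}$ into blocks. The ratings reveal $Qw$, where $Q$ is the orthogonal projection onto vectors that are constant on each block. Let $\bar Q=\sum_\ell\mathbb EQ_\ell$, where $Q_\ell$ is this projection for period $\ell$. Since $Q_1=I$, the matrix $\bar Q$ is invertible. The estimator

$$
\hat\theta_t=\frac1n\,a_t^\top\bar Q^{-1}\sum_{\text{prompts}}Qw
$$

is unbiased under every law. Under the Gaussian law, its variance is $a_t^\top\bar Q^{-1}a_t/n$.

To bound this, extend $f\in\mathbb R^M$ by zero to $\mathbb Z$, and put $\psi(\omega)=\sum_{\ell\le M}\ell^{-2}\sin^2(\ell\omega/2)$. With $I$ ranging over integer intervals, Parseval's identity gives

$$
f^\top\bar Qf\ge\sum_{\ell\le M}\frac1{\ell^2}\sum_{|I|=\ell}\langle\mathbf 1_I,f\rangle^2
=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat f(\omega)|^2\psi(\omega)}{\sin^2(\omega/2)}\,d\omega.
$$

Also $\langle a_t,f\rangle=M^{-1}\sum_{j=0}^{M-1}\langle\mathbf 1_{(-j,t]},f\rangle$. Let $\mu(\omega)=M^{-1}\sum_{j=0}^{M-1}e^{-ij\omega}$. Cauchy–Schwarz in the Fourier domain gives

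$$
a_t^\top\bar Q^{-1}a_t=\sup_{f\neq0}\frac{\langle a_t,f\rangle^2}{f^\top\bar Qf}
\le\frac1\pi\int_0^\pi\frac{|e^{it\omega}-\mu(\omega)|^2}{4\psi(\omega)}\,d\omega.
$$

For $\omega\le8/M$, the numerator is at most $(2M\omega)^2$ and $\psi(\omega)\ge\lfloor M/4\rfloor\omega^2/\pi^2$. This range contributes $O(1)$.

For $8/M\le\omega\le\pi$, the numerator is $1+O(1/(M\omega))$. The identity $\sum_{\ell\ge1}\ell^{-2}\sin^2(\ell\omega/2)=\omega(2\pi-\omega)/8$ gives

$$
4\psi(\omega)\ge\pi\omega-\omega^2/2-4/M\ge\omega.
$$

So on this range the integrand is at most $1/(\pi\omega)+O(1+1/(M\omega^2))$.

It follows that $a_t^\top\bar Q^{-1}a_t\le\pi^{-2}\log M+C$ for all $t$. Taking $n=\lceil(\pi^{-2}\log M+C)/\varepsilon^2\rceil$ proves (a).

**Part (b).** Let $w\sim\mathcal N(\beta,I)$. Define $f_t(k)=\log\frac{t-k+2}{t-k+1}$ for $k\le t$, and $f_t(k)=0$ otherwise. Then $\langle a_t,f_t\rangle=\log(t+1)$. The argument for (3) applies to the procedure stopped at stage $t$. With Cauchy–Schwarz, it gives

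$$
\log^2(t+1)\le\varepsilon^2\,\mathbb E_0\sum_{n\text{ bought by stage }t}\langle q_n,f_t\rangle^2.\tag{9}
$$

Consider a rating of checkpoint $j$. Let $a$ be the largest index below $j$ already rated on that prompt, or $0$ if there is none. There are two cases.

- If no larger index has been rated, then $q$ is the normalized indicator of $I=(a,j]$. Set $b=j$.
- Otherwise, let $b$ be the smallest rated index above $j$, and set $I=(j,b]$. Then $q$ can be taken to be a positive multiple of $\mathbf 1_I/(b-j)-\mathbf 1_{(a,j]}/(j-a)$.

In both cases the rating is bought at stage $b$ or later. For $t\ge b$, the vector $f_t$ is positive and increasing on $\{1,\dots,t\}$. With $\ell=|I|$, this gives

$$
0\le\langle q,f_t\rangle\le\frac{\langle\mathbf 1_I,f_t\rangle}{\sqrt\ell}=\frac1{\sqrt\ell}\log\Big(1+\frac\ell{t-b+1}\Big).
$$

Consequently,

$$
\sum_{t\ge b}\langle q,f_t\rangle^2\le\int_0^\infty\log^2(1+1/z)\,dz=\int_0^\infty\frac{2s\,ds}{e^s-1}=\frac{\pi^2}3.
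$$

Summing (9) over $t$ gives $\sum_{t\le M}\log^2(t+1)\le(\pi^2\varepsilon^2/3)\,\mathbb E_0[\mathsf{Cost}]$. The left side is $(1+o(1))M\log^2M$. ∎

### A.6 Proof of Proposition 7

We use the matrix Chernoff bound [19] in the following form. Suppose independent positive semidefinite $M\times M$ matrices have norm at most $L$, and their sum has mean $I$. Then the spectrum of the sum lies in $[1-\delta,1+\delta]$ except with probability at most $2Me^{-\delta^2/(3L)}$.

Set

$$
\rho=\varepsilon\sqrt M,\qquad p=\frac{\delta\varepsilon}{\sqrt M},\qquad n_b=\Big\lceil3\delta^{-2}(1+M/\rho)\log\frac{2M}p\Big\rceil.
$$

Apply the bound to the matrices $(U+\rho I)^{-1/2}(H_iH_i^\top+\rho I)(U+\rho I)^{-1/2}/n_b$, where $H_i$ is the score vector of burn-in prompt $i$. Their norms are at most $(1+M/\rho)/n_b$. So with probability at least $1-p$,

$$
(1-\delta)(U+\rho I)\preceq\hat U\preceq(1+\delta)(U+\rho I).\tag{10}
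$$

Run the policy with $T\ge1/(4\delta\varepsilon^2)$ and working tolerance $\varepsilon_0$, where $\varepsilon_0^2=(1-\delta)\varepsilon^2/((1-\delta)^{-1}+\delta)$.

**Error.** Given the burn-in, the estimator is unbiased. By Proposition 2, its variance is $\operatorname{tr}(Q_tU)+\operatorname{Var}(H_t)/T$, where $Q_t\succeq0$ and $\operatorname{tr}(Q_t\hat U)=\varepsilon_0^2$. On the event (10), $U\preceq\hat U/(1-\delta)$. In all cases, $U\preceq(M/\rho)\hat U$. The unconditional variance is therefore at most

$$
\varepsilon_0^2\big((1-\delta)^{-1}+pM/\rho\big)+\delta\varepsilon^2=\varepsilon^2.
$$

**Cost.** For $A\succeq0$, write $\Phi(A)=\sup_y\operatorname{tr}(Y^{1/2}AY^{1/2})^{1/2}/(\sum_ty_t)^{1/2}$. The trace of the square root is monotone and subadditive, so $\Phi$ is too. Also $\Phi(A)^2\le\operatorname{tr}A$, by $(K^{1/2})_{tt}\le\sqrt{K_{tt}}$ and Cauchy–Schwarz.

The sampling probabilities do not depend on the pool's ratings. Hence, given the burn-in, the expected cost on the pool is at most $4\Phi(\hat U)^2/\varepsilon_0^2$. On the event (10),

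$$
\Phi(\hat U)^2\le(1+\delta)\big(\Phi(U)+\sqrt{M\rho}\big)^2\le(1+\delta)^2\big(\varepsilon^2B^*+M\rho/\delta\big).
$$

The complementary event contributes at most $pM(1+\rho)\le2\varepsilon M^{3/2}$ to $\mathbb E\Phi(\hat U)^2$. Adding the $Mn_b$ burn-in ratings gives the result. ∎

### A.7 Proof of Theorem 8(a)

Fix a representation $H_t=\langle u,v_t\rangle$ with $\|v_t\|\le1$ and $\mathbb E\|u\|^2\le2d$. It is used only in the analysis.

**Step 1: A learner for one pool.** Consider a pool of $T$ prompts, and let $\bar d=T^{-1}\sum_i\|u_i\|^2$. The learner has a parameter $L\ge1$. It maintains a symmetric matrix $A$ of size $T+M$, indexed by the prompts $i$ and the models $t$, in the convex set

$$
\mathcal K=\Big\{A\succ0:\ \sum_iA_{ii}\le T,\quad A_{tt}\le1\text{ for every model }t\Big\}.
$$

Initially $A=I$. Define $\operatorname{Div}(A,A')=\operatorname{tr}(AA'^{-1})-\log\det(AA'^{-1})-(T+M)$. One round on model $t$ goes as follows.

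1. For every prompt $i$, let the prediction $f(i)$ be $2\sqrt L\,A_{it}$ clipped to $[0,1]$.
2. Draw $i$ with probability $q_i\propto1+A_{ii}$, and buy $H_{it}$. Put $\omega=1/(Tq_i)$ and $g=f(i)-H_{it}$, and record the loss $\ell=\omega g^2$.
3. With $\alpha=\omega g/(16\sqrt L)$, define $A'$ by $A'^{-1}=A^{-1}+\alpha(e_ie_t^\top+e_te_i^\top)$. Replace $A$ by the minimizer of $\operatorname{Div}(\cdot,A')$ over $\mathcal K$.

We have $\omega\le2/(1+A_{ii})$, so $0\le\ell\le2$. The conditional mean of $\ell$ is the pool error $\operatorname{err}(f)=T^{-1}\sum_i(f(i)-H_{it})^2$.

Suppose $L\ge\bar d$. Let $A^*$ be the average of $I$ and the Gram matrix of the vectors $u_i/\sqrt L$ and $v_t$. Then $A^*\in\mathcal K$ and $2\sqrt L\,A^*_{it}=H_{it}$. Since $A^*\succeq I/2$ and $\operatorname{tr}A^*\le T+M$, we have $\operatorname{Div}(A^*,I)\le(T+M)\log2$.

In a given round, write $x=A_{it}$ and $b=\sqrt{A_{ii}A_{tt}}$. Then $|x|\le b$, $\omega b\le1$ and $\omega b^2\le2$. All but two eigenvalues of $A^{1/2}A'^{-1}A^{1/2}$ equal 1. The remaining two are $1+\alpha(x\pm b)$, and $|\alpha(x\pm b)|\le1/8$. Thus $A'\succ0$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

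$$
\begin{aligned}
\operatorname{Div}(A^*,A)-\operatorname{Div}(A^*,A')
&=-2\alpha A^*_{it}+\sum_\pm\log\big(1+\alpha(x\pm b)\big)\\
&\ge2\alpha(x-A^*_{it})-4\alpha^2b^2\\
&\ge\frac\ell{16L}-\frac\ell{32L}.
\end{aligned}
$$

The last line uses $g\,(2\sqrt L\,x-H_{it})\ge g^2$, which holds because $H_{it}\in[0,1]$. By the Pythagorean inequality for Bregman divergences, projection onto $\mathcal K$ does not increase $\operatorname{Div}(A^*,\cdot)$. Telescoping shows that the total loss over any sequence of rounds is at most $23L(T+M)$.

Since $\bar d$ is unknown, start with $L=1$. Whenever the loss since the last restart exceeds $23L(T+M)$, double $L$ and reset $A=I$. Then $L$ never exceeds $\max(1,2\bar d)$. Summing over restarts, the loss over all rounds and all models satisfies

$$
\sum\ell\le100(1+\bar d)(T+M).\tag{11}
$$

**Step 2: A stopping rule.** Fix $\eta\in(0,1]$. When model $t$ arrives, run rounds until the first $n\ge1/\eta$ at which this model's losses satisfy $\ell_1+\dots+\ell_n\le\eta n$. By (11), this always occurs. Output the average $\bar f$ of the predictions $f^{(1)},\dots,f^{(n)}$ used in those rounds.

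Because $e^{-z}\le1-z/2$ on $[0,1]$, the process

$$
W_n=\exp\sum_{r\le n}\big(\operatorname{err}(f^{(r)})/4-\ell_r/2\big)
$$

is a nonnegative supermartingale with $W_0=1$. Ville's inequality gives $\mathbb E\sup_n\log W_n\le1$. By convexity and the stopping condition, $\operatorname{err}(\bar f)\le2\eta+4\eta\sup_n\log W_n$. Hence

$$
\mathbb E\operatorname{err}(\bar f)\le6\eta.\tag{12}
$$

The number of rounds for one model is at most $(2+\sum_r\ell_r)/\eta$. For an i.i.d. pool, $\mathbb E\bar d\le2d$. By (11), the expected number of ratings over all $M$ models is therefore at most

$$
Cd\,(T+M)/\eta.\tag{13}
$$

**Step 3: Nested pools.** Let $T_j=2^jn_b$, and let $J\ge0$ be the least index with $T_J\ge\varepsilon^{-2}$. Draw an i.i.d. pool $\mathcal P_J$ of size $T_J$. For $j=J,\dots,1$, let $\mathcal P_{j-1}$ be a uniformly random half of $\mathcal P_j$.

Rate every model on all of $\mathcal P_0$. On each $\mathcal P_j$ with $j\ge1$, run a separate learner, using only its own ratings and coins, with threshold

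$$
\eta_j=\frac{\varepsilon^2T_j}{64}\Big(\frac1J+2^{-j/2}\Big)\le1.
$$

Let $\bar f_j$ be its output for model $t$, and let $\mathsf A_j$ denote averaging over $\mathcal P_j$. Report

$$
\hat\theta_t=\mathsf A_0H_t+\sum_{j=1}^J(\mathsf A_j-\mathsf A_{j-1})\bar f_j
=\mathsf A_JH_t+\sum_{j=1}^J(\mathsf A_{j-1}-\mathsf A_j)(H_t-\bar f_j).
$$

Condition on all scores in $\mathcal P_J$, and on the pools and coins of levels $J,\dots,j$. This fixes $\bar f_j$, while $\mathcal P_{j-1}$ remains a uniform half of $\mathcal P_j$. The $j$-th term of the last sum therefore has conditional mean zero. By the formula for sampling without replacement, its conditional variance is at most $\operatorname{err}(\bar f_j)/(T_j-1)$.

These terms are martingale differences in decreasing order of $j$. So $\hat\theta_t$ is unbiased, and by (12),

$$
\operatorname{Var}(\hat\theta_t)\le\frac1{4T_J}+\sum_{j=1}^J\frac{12\eta_j}{T_j}\le\frac{\varepsilon^2}4+\frac{12\cdot4}{64}\varepsilon^2=\varepsilon^2.
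$$

Each pool is marginally an i.i.d. sample. By (13), the expected cost is at most

$$
Mn_b+Cd\sum_{j=1}^J\frac{T_j+M}{\eta_j}
\le Mn_b+\frac{C'd}{\varepsilon^2}\Big(J^2+\frac M{n_b}\sum_{j\ge1}2^{-j/2}\Big).
$$

Since $J\le\lceil2\log_2(1/\varepsilon)\rceil$, this is the stated bound. ∎

### A.8 Proof of Theorem 8(b)

Take positive integers $k,b$ with $9\varepsilon^2kb^2\le1$. Consider the uniform law on a benchmark made of $k$ groups of $b$ prompts. Generate each model's scores independently across groups and models, as follows. With probability $1/2$, all scores in a group are 0. Otherwise one uniformly chosen prompt scores 1 and the rest score 0. Under any adaptive procedure, the posterior remains a product over groups and models.

Fix a model and a group, and let $n$ be the number of distinct prompts rated there. After $r$ zeros, the next new rating is 1 with probability $1/(2b-r)\le1/b$. So a 1 is found with probability at most $\mathbb En/b$. By Markov's inequality, $\mathbb P(n>b/2)\le2\mathbb En/b$.

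If neither event occurs, the posterior probability that the group contains a 1 is $(b-n)/(2b-n)\in[1/3,1/2]$. The expected posterior variance of the group total is thus at least $\frac29(1-3\mathbb En/b)$.

Let $N$ be the expected number of ratings of this model. Its score is the sum of the group totals divided by $kb$, so

$$
\varepsilon^2\ge\frac29\cdot\frac{k-3N/b}{k^2b^2}.
$$

Together with $9\varepsilon^2kb^2\le1$, this gives $N\ge kb/6$. We apply this bound twice.

- Take $k=\lfloor d\rfloor$ and $b=\lfloor1/(3\varepsilon\sqrt k)\rfloor$ for all $M$ models. Represent prompt $i$ by $\sqrt k\,e_i$, and each model by its score vector divided by $\sqrt k$. This shows that $d(P)\le d$ for every realization. The expected cost is at least $Mkb/6\ge cM\sqrt d/\varepsilon$.
- Take $b=1$ and $k=\lfloor1/(9\varepsilon^2)\rfloor$ for the first $\lfloor d\rfloor$ models, and let the other models score 0 everywhere. The representation $u=H$, $v_t=e_t$ shows that $d(P)\le d$. The expected cost is at least $\lfloor d\rfloor k/6\ge cd/\varepsilon^2$.

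The worst-case expected cost is at least the larger of these two bounds, and hence at least half their sum. ∎
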